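\documentclass[11pt]{article}
\usepackage{amsmath,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\Online}{\mathbf{Online}}
\newcommand{\OPT}{\mathbf{OPT}}

\begin{document}
\title{A Short Analysis of Cost-Driven Data Replication with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits online data replication, in which servers keep or discard copies of an object so that requests are served at low storage and transfer cost. Zuo, Tang and Lee gave an algorithm that uses one predicted bit per request. They proved that it is $\frac{5+\alpha}{3}$-consistent and $(1+\frac1\alpha)$-robust for every value $\alpha\in(0,1]$ of its parameter. We give a short, self-contained proof of both ratios, for the same algorithm and with no additive constant. The proof uses no structural property of an optimal strategy. It compares the online cost, one request at a time, with two lower bounds that are read directly from the request sequence. The same comparison bounds the effect of mispredictions.
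\end{abstract}

\section{Introduction}

A distributed system pays both for storing data and for moving it. A copy kept at a server makes later requests there cheap, but it is wasted if those requests are slow to come. At a single server, this is the ski-rental problem \cite{KMRS}. With several servers, the decisions are coupled, because the system can never discard its last copy.

Several competitive algorithms are known for this problem. For uniform storage and transfer costs, Wang \emph{et al.}~\cite{Wang} gave a $3$-competitive algorithm, and Zuo \emph{et al.}~\cite{Rand} gave a randomized algorithm with ratio $1+\frac{\sqrt2}{2}$. For storage rates that differ by a factor of at most $\gamma$, Zuo \emph{et al.}~\cite{Rates} obtained the ratio $\max\{2,\min\{\gamma,3\}\}$, by an induction that draws on the structure of an optimal strategy.

Predictions allow better guarantees. Purohit \emph{et al.}~\cite{PSK} used a trust parameter in ski rental to trade the ratio under correct predictions (consistency) against the ratio under arbitrary predictions (robustness). Zuo, Tang and Lee \cite{ZTL} brought this idea to replication. Their main theorem states that their algorithm is $\frac{5+\alpha}{3}$-consistent and $(1+\frac1\alpha)$-robust.

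The only earlier proof of this theorem that we know is the original one \cite[Sections 4--7 and Appendices A--G]{ZTL}. It first normalizes an optimal strategy through four exchange arguments. It then cuts the request sequence into pieces determined by that strategy, and covers each piece by a chain of storage periods. Finally, it compares four types of online requests with these chains, which takes three more lemmas in the case of consistency. We show that the normalization, the pieces and the chains can all be dispensed with.

This paper makes three contributions.
\begin{enumerate}
\item We derive robustness from a single elementary lower bound on the offline cost (Proposition~\ref{prop:base}). The bound itself appears in \cite[Section 8]{ZTL}, where it is deduced from the normalized strategy and used only to study mispredictions. We prove it directly.
\item We derive consistency by adding one new lower bound (Proposition~\ref{prop:switch}). Its idea is that when requests keep changing servers, any strategy must hold two copies or pay for a transfer at every second change. This accounts for the constant $\frac53=1+\frac23$.
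\item We show, as a by-product, that each wrong prediction adds at most $2(1-\alpha)$ times the transfer cost to the consistency bound.
\end{enumerate}
The algorithm, the way its cost is allocated to requests, and the tight examples come from \cite{ZTL}. No result of that paper is assumed. We do not revisit its adaptive algorithm or its lower bound for arbitrary deterministic algorithms.

\section{Problem Definition}

An object is replicated over servers $s_1,\dots,s_n$. Each copy costs $1$ per time unit, and each transfer between two servers costs $\lambda>0$. Initially only $s_1$ holds a copy. A server can obtain a copy only by a transfer, and some server must hold a copy at every instant.

Requests $r_1,\dots,r_m$ arise at times $0<t_1<\dots<t_m$. The server $s[r_i]$ of request $r_i$ must hold a copy at time $t_i$, possibly one received at that instant and dropped immediately. A dummy request $r_0$ is placed at $s_1$ at time $t_0=0$. We write $\OPT$ for the optimal offline cost over $[0,t_m]$.

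After each request $r_i$, including $r_0$, the online algorithm receives a prediction, either \emph{within} or \emph{beyond}. The correct prediction is \emph{within} if $s[r_i]$ has a request in $(t_i,t_i+\lambda]$, and \emph{beyond} otherwise. In particular, it is \emph{beyond} after the last request at a server.

Dividing all times and costs by $\lambda$ changes no ratio, so \textbf{we take $\lambda=1$ from now on}. For $i\ge1$, let $r_{p(i)}$ be the latest request before $r_i$ at the same server, and put
\[
g_i=t_i-t_{p(i)},\qquad d_i=t_i-t_{i-1},
\]
with $g_i=\infty$ if there is no such request. Note that $d_i\le g_i$. We call $r_i$ a \emph{switch} if $s[r_i]\ne s[r_{i-1}]$. If $r_i$ is not a switch, then $d_i=g_i$.

\section{The Algorithm}

The algorithm of \cite[Algorithm 1]{ZTL} has a parameter $\alpha\in(0,1]$ and follows three rules.
\begin{enumerate}
\item A request is served locally if its server holds a copy, and by a transfer otherwise. The server then keeps a \emph{regular copy}, which replaces any copy it had. The \emph{intended duration} of this copy is $1$ if the prediction is \emph{within}, and $\alpha$ if it is \emph{beyond}.
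\item A regular copy expires at the end of its intended duration, unless a local request has replaced it by then (that instant included). An expiring copy is dropped if another copy exists. Otherwise it is kept as a \emph{special copy}.
\item A special copy lasts until the next request in the system. If that request is local, the copy is replaced under rule 1. Otherwise it is the source of the transfer and is then dropped.
\end{enumerate}
Thus a special copy is the only copy in the system while it lasts, and it never survives a request.

We measure the cost $\Online$ as in \cite{ZTL}. It includes all transfers and all storage, except for the regular copy that follows $r_m$ and the special copy that remains forever at the end. It is therefore at least the cost incurred during $[0,t_m]$.

\begin{Theorem}[Zuo, Tang and Lee \cite{ZTL}]\label{thm:main}
For every $\alpha\in(0,1]$, every request sequence and arbitrary predictions, $\Online\le(1+\frac1\alpha)\,\OPT$. If all predictions are correct, then $\Online\le\frac{5+\alpha}{3}\,\OPT$.
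\end{Theorem}

\section{Preliminaries for Analysis}

We attach three numbers to each request $r_i$ with $1\le i\le m$: its share $a_i$ of the online cost, and its contributions $b_i$ and $w_i$ to two lower bounds on $\OPT$.

\subsection{Allocation of Online Cost}

Let $a_i$ be the total cost of
\begin{enumerate}
\item[(i)] the transfer that serves $r_i$, if any;
\item[(ii)] the special copy held during $(t_{i-1},t_i)$, if any;
\item[(iii)] the regular copy that follows $r_{p(i)}$.
\end{enumerate}
Item (iii) is undefined for the first request at each server other than $s_1$. On the other hand, it leaves out the last regular copy at each server other than $s[r_m]$. These requests and these copies are equal in number, so we match them arbitrarily and use the matched copy as item (iii). Then $\Online=\sum_i a_i$.

Let $l_i\in\{\alpha,1\}$ be the intended duration of the copy in item (iii). If $g_i\le l_i$, then $r_i$ is served locally. If the prediction that set $l_i$ is correct, then $l_i=1$ when $g_i\le1$, and $l_i=\alpha$ when $1<g_i\le\infty$.

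\begin{Proposition}\label{prop:online}
Every request $r_i$ satisfies
\begin{equation}\label{eq:online}
a_i\le 1+\max\{\alpha,d_i\}+(l_i-\alpha).
\end{equation}
If $r_i$ is served locally, then $a_i\le g_i$.
\end{Proposition}
\begin{proof}
The regular copy that follows $r_{i-1}$ does not expire before $t_{i-1}+\alpha$. So the three items cost at most $1$, $\max\{0,d_i-\alpha\}$ and $l_i$, which gives \eqref{eq:online}. If $r_i$ is served locally, item (i) is absent, and $s[r_i]$ has held a copy since $t_{p(i)}$. A special copy is the only copy, so items (ii) and (iii) are disjoint parts of this storage.
\end{proof}

\subsection{Lower Bounds on Offline Cost}

Define
\[
b_i=\begin{cases} g_i&\text{if } g_i\le1,\\ \max\{1,d_i\}&\text{if } g_i>1,\end{cases}
\qquad\qquad
w_i=\begin{cases}\min\{1,d_i\}&\text{if $r_i$ is a switch},\\ 0&\text{otherwise.}\end{cases}
\]
Both proofs below apply to an arbitrary feasible strategy.

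\begin{Proposition}\label{prop:base}
$\sum_i b_i\le\OPT$.
\end{Proposition}
\begin{proof}
Since $d_i\le g_i$, we have $b_i=\min\{1,g_i\}+\max\{0,d_i-1\}$. Consider the window $(t_i-\min\{1,g_i\},\,t_i]$. Server $s[r_i]$ either receives a transfer in this window or holds a copy throughout it. (If the window starts before time $0$, then $s[r_i]\neq s_1$, so there is a transfer.) Either way, the strategy pays at least $\min\{1,g_i\}$ at this server in this window. Windows at the same server are disjoint, so no cost is counted twice.

If $d_i>1$, the period $(t_{i-1},t_i-1)$ meets no window of any server. Keeping a copy during this period costs a further $d_i-1$.
\end{proof}

\begin{Proposition}\label{prop:switch}
$\sum_i w_i\le\frac23\,\OPT$.
\end{Proposition}
\begin{proof}
Call a switch $r_i$ \emph{thin} if the strategy holds exactly one copy at some instant of $(t_{i-1},t_i)$. Let $r_{i_1},\dots,r_{i_k}$ be the thin switches in order, and let $\tau_1,\dots,\tau_k$ be such instants for them. The $\lceil k/2\rceil$ periods
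\[
[0,t_{i_1}],\quad(\tau_2,t_{i_3}],\quad(\tau_4,t_{i_5}],\quad\dots
\]
are disjoint. Each begins with a single copy. Each also contains requests at two different servers, namely the switch at its end and the request just before that switch. Hence each contains a transfer, and we can assign a transfer cost of $\frac12$ to every thin switch.

In addition, assign to every switch $r_i$ all storage during $(t_{i-1},t_i)$. A thin switch now has at least $d_i+\frac12$, and any other switch has at least $2d_i$. Both amounts are at least $\frac32\min\{1,d_i\}=\frac32 w_i$.
\end{proof}

\section{Robustness Analysis}\label{sec:robust}

We show that, whatever the predictions, every request satisfies $a_i\le(1+\frac1\alpha)\,b_i$. Each case uses Proposition~\ref{prop:online}.

\medskip\noindent\textbf{Case 1: $g_i\le l_i$.} The request is served locally, so $a_i\le g_i=b_i$.

\medskip\noindent\textbf{Case 2: $l_i<g_i\le1$.} Here $l_i=\alpha<g_i=b_i$ and $d_i\le g_i$, so $a_i\le1+b_i\le(1+\frac1\alpha)\,b_i$.

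\medskip\noindent\textbf{Case 3: $g_i>1$.} Here $b_i=\max\{1,d_i\}$, so $a_i\le b_i+2-\alpha\le b_i+\frac1\alpha\le(1+\frac1\alpha)\,b_i$.

\medskip
Summing over $i$ and applying Proposition~\ref{prop:base} proves the first claim of Theorem~\ref{thm:main}.

A slight variant of an example in \cite{ZTL} shows that the ratio is tight. Let requests alternate between two servers at times $t_i=i(\alpha+\epsilon)/2$, where $0<\epsilon<\alpha$, and let every prediction be \emph{beyond}. The algorithm pays $1+\alpha$ per request. Keeping copies at both servers costs at most $1+m(\alpha+\epsilon)$ in total. Now let $m\to\infty$ and $\epsilon\to0$.

\section{Consistency Analysis}\label{sec:consist}

We show that, under correct predictions, every request satisfies
\begin{equation}\label{eq:consist}
a_i\le(1+\alpha)\,b_i+(1-\alpha)\,w_i.
\end{equation}

\medskip\noindent\textbf{Case A: $g_i\le1$.} Then $l_i=1$, so the request is served locally and $a_i\le g_i=b_i$.

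\medskip\noindent\textbf{Case B: $g_i>1$ and $r_i$ is a switch.} Then $l_i=\alpha$, $b_i=\max\{1,d_i\}$ and $w_i=\min\{1,d_i\}$. By \eqref{eq:online},
\[
a_i\le1+\max\{\alpha,d_i\}=b_i+\max\{\alpha,w_i\}\le b_i+\alpha+(1-\alpha)\,w_i,
\]
where the last step uses $\alpha,w_i\in[0,1]$. Since $b_i\ge1$, this gives \eqref{eq:consist}.

\medskip\noindent\textbf{Case C: $g_i>1$ and $r_i$ is not a switch.} Then $d_i=g_i>1$. Just after $r_{i-1}$ is served, any copy at another server is a regular copy that follows some request $r_j$ with $j<i-1$. That server has no request in $(t_j,t_i]$, a period longer than $1$. Its copy therefore has intended duration $\alpha$, and expires before the copy that follows $r_{i-1}$. So the latter becomes special and serves $r_i$ locally, and $a_i\le g_i=d_i=b_i$.

\medskip
Summing \eqref{eq:consist} and applying Propositions~\ref{prop:base} and~\ref{prop:switch}, we obtain
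\[
\Online\le\Big(1+\alpha+\frac23(1-\alpha)\Big)\OPT=\frac{5+\alpha}{3}\,\OPT.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\medskip
This ratio is also tight, by the following example from \cite{ZTL}. Let requests arise at $s_2,s_1,s_2$ at times $1$, $1+\epsilon$, $2+\epsilon$, where $0<\epsilon<\alpha$. Every correct prediction is \emph{beyond}. The algorithm makes three transfers and pays $2+\alpha$ for storage. An offline strategy pays $3+2\epsilon$ by storing the object at $s_1$ during $[0,1+\epsilon]$ and at $s_2$ during $[1,2+\epsilon]$. Now let $\epsilon\to0$.

\section{Impact of Mispredictions}

Since \eqref{eq:consist} concerns one request at a time, we can also bound the amount by which it fails when some predictions are wrong.

\begin{Proposition}
If $\eta$ predictions are wrong, then $\Online\le\frac{5+\alpha}{3}\,\OPT+2(1-\alpha)\,\eta$.
\end{Proposition}
\begin{proof}
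We go through the cases of Section~\ref{sec:consist}, and charge any excess of $a_i$ over the right side of \eqref{eq:consist} to a wrong prediction.

In Case A, an excess requires $l_i=\alpha<g_i\le1$, so $l_i$ was set by a wrong \emph{beyond}. Case 2 of Section~\ref{sec:robust} gives $a_i\le1+b_i$. We charge this prediction at most $1-\alpha b_i\le1-\alpha^2$.

In Case B, an excess requires that $l_i$ was set by a wrong \emph{within}. By \eqref{eq:online}, we charge this prediction at most $l_i-\alpha=1-\alpha$.

In Case C, an excess requires a transfer. So a copy at another server, following some $r_j$ with $j<i-1$, was still present when the copy following $r_{i-1}$ expired. This forces $l_i=\alpha$ and a prediction \emph{within} at $r_j$. That prediction is wrong, because $s[r_j]$ has no request in $(t_j,t_i]$. By \eqref{eq:online}, $a_i\le1+b_i$, so we charge it at most $1-\alpha b_i\le1-\alpha$. Since $t_j+1\in(t_{i-1},t_i)$, it is charged in this way for only one $i$.

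In total, a wrong \emph{within} is charged at most $2(1-\alpha)$, and a wrong \emph{beyond} at most $1-\alpha^2\le2(1-\alpha)$.
\end{proof}

For general $\lambda$, these two charges are $2(1-\alpha)\lambda$ and $(1-\alpha^2)\lambda$. The corresponding terms in \cite[Section 8]{ZTL}, which come from a comparison with the run under correct predictions, are $(2-\alpha)\lambda$ and $\lambda$.

\section{Concluding Remarks}

The proof separates two sources of loss. The first is the ski-rental decision at each server, which is measured against $\sum_i b_i$. It costs a factor of $1+\alpha$ under correct predictions and $1+\frac1\alpha$ in general. The second is that the last copy may wait at the wrong server. Under correct predictions, this adds at most $(1-\alpha)\sum_i w_i$. Every strategy pays at least $\frac32\sum_i w_i$ for the same switches, so the second loss adds at most $\frac23(1-\alpha)$ to the ratio.

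\end{document}
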